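\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\smin}{\underline{\sigma}}

\title{\LARGE \bf On an Exact Version of Willems' Lemma\\ for One Noisy Input-State Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, Willems' lemma is extended, without approximation, to continuous-time linear systems driven by an unmeasured Brownian disturbance. The state is measured, and no bound on the system matrices is known. A single trajectory is recorded under stabilizing feedback and filtered white-noise excitation. Under a controllability condition, this record generates trajectories that have exactly the distribution of the true closed loop, for any Lipschitz or sampled-data controller. The main tool is an inequality, checked on the data alone, that cuts exactly independent pieces out of one record. The length of record used is random. Asymptotically, it is the time that the Gramian of the data needs to dominate that of the generated trajectory. For nonzero noise and closed loops with a deterministic average Gramian, this length is shown to be optimal. Exactness and optimality extend to a class of analytic nonlinear systems with nondegenerate noise.
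\end{abstract}

\section{INTRODUCTION}

The fundamental lemma of Willems and coauthors \cite{Willems} states that one sufficiently exciting trajectory of a controllable discrete-time linear system can take the place of the system: every other trajectory is a combination of its time shifts. Lopez and M\"uller \cite{LM} obtained a continuous-time version from input-state data. They cut the record into segments, require the matrix of segments to have full row rank at every instant, and combine its columns with a time-varying vector.

Later continuous-time versions use derivatives of inputs and outputs \cite{LMR,Schmitz}, Chebyshev expansions \cite{Rapisarda} or Hankel integral operators \cite{Engeln}, and infinite-dimensional systems are covered in \cite{LopezMontero}. These representations are exact for noise-free data. With noisy data, one can design a controller for all systems consistent with a noise bound \cite{Wakaiki}. In discrete time, one can also estimate a trajectory by maximum likelihood \cite{Yin}, or recover the noise-free behavior from a large data set \cite{Kiani}. The stochastic fundamental lemma of \cite{Pan} propagates distributions, but its Hankel matrices contain past disturbances, which must be measured or estimated. This requirement is reduced in \cite{Ou}, and a related formulation with Kalman innovations is given in \cite{Liu}.

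These results leave open whether the original promise of the lemma survives unmeasured noise. Can a finite piece of one noisy record take the place of the stochastic system, so that a new controller runs on the data exactly as it would on the plant? Since a finite record does not determine the system matrices, one might expect a negative answer.

In this paper, we show that the answer is positive for linear systems with measured state and Brownian disturbances, provided that the length of record may be a stopping time. The record is taken under stabilizing feedback with a filtered white-noise input, and a controllability condition is assumed. Our results are the following.
\begin{itemize}
\item A test that does not involve the system matrices extracts exactly independent segments from one record (Lemma~\ref{lemreg}). They satisfy the pointwise rank condition of \cite{LM}.
\item A time-varying combination of these segments, read on a new clock, has exactly the closed-loop law (Theorem~\ref{thmclock}). The controller may be nonlinear and need not be stabilizing.
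\item A second exact method reads, asymptotically, only until the data Gramian dominates the generated one (Theorem~\ref{thmrate}). For nonzero noise and closed loops with a deterministic average Gramian, no method can read less, even an asymptotically exact one (Theorem~\ref{thmconv}).
\item The last two statements hold for analytic Lipschitz systems that are linear in the parameters, under nondegenerate noise and a Lyapunov condition (Theorem~\ref{thmnl}).
\end{itemize}

Several ideas come from probability and statistics. Linear Gaussian experiments with fixed designs simulate each other according to the order of their Gram matrices \cite{Hansen}, and sufficiency is used to manufacture samples in \cite{Axelrod}. Exact simulation from a random number of observations is known for coins \cite{Keane} and for finite decision processes \cite{Mandel}. Stopping at a prescribed information level gives exactly Gaussian estimates of a scalar drift parameter \cite[Ch.~17]{Liptser}, while adapted weights give asymptotically Gaussian ones in higher dimension \cite{Deshpande}. Spending a scalar Gaussian budget adaptively appears in \cite{Smith}. Finally, splitting a Markov chain into independent pieces \cite{Nummelin} uses its transition law, and estimating that law yields approximate splittings \cite{Bertail}. Our splitting is exact although the law is unknown. To our knowledge, this is new, as is exact closed-loop simulation from one trajectory in this setting.

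Section~\ref{secprel} fixes the setting. The results for linear systems are proven in Section~\ref{secmain}. Section~\ref{secdisc} treats nonlinear systems and discusses uses and limitations, and Section~\ref{secconc} concludes.

\section{PRELIMINARIES}
\label{secprel}

\subsection{Definitions}

For a matrix $Z$, we denote by $\|Z\|$ its spectral norm and by $Z^\dagger$ its pseudoinverse, and we put $\smin(Z):=\lambda_{\min}(ZZ^\top)^{1/2}$. The symbol $\mathcal N(\Gamma)$ stands for the law of a matrix with $n$ independent centered Gaussian rows of covariance $\Gamma$. Recorded signals are written without a bar and generated signals with a bar. Their Gramians are
\[
Q(t):=\int_0^t zz^\top dt', \qquad \bar Q(s):=\int_0^s \bar z\bar z^\top ds'.
\]
We freely use L\'evy's characterization of Brownian motion and Girsanov's theorem \cite{RY}.

\subsection{Trajectories of stochastic systems}

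Consider the system
\begin{equation}
dx=(Ax+Bu)\,dt+E\,dw=\theta z\,dt+E\,dw, \label{sys}
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $z=(x,u)\in\R^q$, $q=n+m$, and $\theta=[A\;\;B]$ is unknown. The standard Brownian motion $w$ is not measured. Without loss of generality, $E$ is symmetric and positive semidefinite. It may be singular. The quadratic variation of $x$ is $E^2t$, so any piece of the record determines $E$, and we regard it as known.

\begin{assum}
\label{assum}
The data is generated from a fixed initial condition by the input
\begin{equation}
u=Kx+\mu,\qquad d\mu=-\mu\,dt+J\,dw', \label{input}
\end{equation}
where $J$ is invertible and $w'$ is a Brownian motion independent of $w$. The matrix $A+BK$ is Hurwitz, and the pair $(A,[B\;\;E])$ is controllable.
\end{assum}

Let $\F_t$ be the filtration of $(w,w')$. By the Hautus test, $z$ is a stable linear diffusion that is controllable from $(w,w')$. Hence, its transition covariances and its stationary covariance $G$ are positive definite.

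If the record is cut into cells of equal length, the cells form a Markov chain that is geometrically ergodic with weight $1+\sup|z|^4$, the supremum being over the cell. Let $h$ be a function of a cell with $|h|\le c(1+\sup|z|^2)$ and stationary mean $h_*$. The law of the iterated logarithm \cite[Thm.~17.0.1]{MT} then implies, almost surely,
\begin{equation}
\textstyle\sum_{i=1}^k h(\text{cell } i)=k\,h_*+O(k^{2/3}). \label{lil}
\end{equation}

The \emph{controllers} to be simulated have the form
\begin{equation}
\dot\eta=f(\eta,\bar x),\qquad \bar u=g(\eta,\bar x), \label{ctrl}
\end{equation}
with $f$ and $g$ globally Lipschitz. The initial values are functions of a random seed. At fixed instants without finite accumulation point, $\eta$ may be reset to any measurable function of the seed and of the past. This covers sampled-data laws such as predictive or learning controllers. We also allow resets of $\bar x$, so that one run can consist of independent episodes. Differentials of $\bar x$ are understood between resets.

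For each seed and each continuous noise path, the closed loop (\ref{sys}), (\ref{ctrl}) has a unique global solution. We denote the law of $(\bar x,\bar u)$ by $\bar\PP_\theta$.

\begin{defn}
A \emph{simulator} is a rule, not depending on $\theta$, that produces a process $(\bar x,\bar u)$ from the record and from private randomness. To produce it on $[0,S]$, the rule reads the record up to an almost surely finite stopping time $\tau(S)$. It is \emph{exact} if its output has law $\bar\PP_\theta$.
\end{defn}

\subsection{Noise-free continuous-time Willems' lemma}

We recall the input-state part of the result of \cite{LM}.

\begin{thm}[{\cite[Lemma 2, Theorem 2]{LM}}]
\label{thmlm}
Let $E=0$, let $Z(t)=[z(t)\;\;z(t+T)\;\cdots\;z(t+(N-1)T)]$, and let $X(t)$ consist of its first $n$ rows. Suppose that $Z(t)$ is continuously differentiable and has full row rank for $0\le t<T$. Then, the trajectories on $[0,T)$ with continuously differentiable input are the signals $\bar z=Z\alpha$, where $\alpha$ is continuously differentiable and $X\dot\alpha=0$.
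\end{thm}

The constraint on $\alpha$ says that $d\bar x=dX\,\alpha$. If $E\neq0$, this formula fails for two reasons. First, each column of $Z$ starts where the previous one ends. Thus, $Z(0)$ already reveals part of the future noise, and a vector $\alpha$ computed from $Z$ is correlated with it. Second, the noise intensity is multiplied by $|\alpha|$. We remove these obstacles in turn.

\section{WILLEMS' LEMMA FOR NOISY CONTINUOUS-TIME SYSTEMS}
\label{secmain}

\subsection{Persistence of excitation for noisy data}

\begin{defn}
\label{defpe}
Let $Z(t)\in\R^{q\times N}$ be piecewise continuous and adapted to some filtration, and let
\[
dY=\theta Z\,dt+E\,dW,
\]
where $W$ is an $n\times N$ Brownian motion of that filtration. The data $(Z,Y)$ is \emph{persistently excited} if, almost surely, $\smin(Z)$ is bounded away from zero on bounded intervals and $\int_0^\infty\min\{1,\smin(Z)^2\}\,dt=\infty$.
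\end{defn}

To obtain such data from one record, put $r=3q+1$ and $L=2r+1$, and cut the record into cells of length $L+1$. In a given cell, let $z_0,\ldots,z_L$ be the samples taken $0,\ldots,L$ time units after its start. Define
\begin{align*}
H_e&=\begin{bmatrix} z_2&z_4&\cdots&z_{2r}\end{bmatrix},\\
H_o&=\begin{bmatrix} z_1&z_3&\cdots&z_{2r-1}\\ z_3&z_5&\cdots&z_{2r+1}\end{bmatrix},
\end{align*}
together with $M=H_eH_e^\top$, $\Pi=H_oH_o^\top$ and
\[
C=H_eH_o^\top+[\,z_1z_0^\top\;\;\;0\,]\in\R^{q\times 2q}.
\]
The cell \emph{passes} if $|z_0|\le1$, $M\succ0$, $\Pi\succ0$ and
\begin{equation}
\|M^{-1/2}C\,\Pi^{-1/2}\|+|M^{-1/2}z_1|\,\|\Pi^{-1/2}\|<1. \label{test}
\end{equation}
In that case, the instant of the sample $z_L$ is called a \emph{regeneration time}. It is a stopping time, and its definition does not involve the system.

\begin{lem}
\label{lemreg}
Let Assumption~\ref{assum} hold. There are a probability measure $\nu$ and a function $\varsigma$, positive on the unit ball, such that for all Borel sets $\mathcal B$
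\begin{equation}
\PP(\text{the cell passes},\ z_L\in\mathcal B\mid z_0)=\varsigma(z_0)\,\nu(\mathcal B). \label{split}
\end{equation}
Moreover, let $t_*$ be a finite stopping time with values in the cell boundaries, and let $\rho$ be the next regeneration time. Then, $\rho<\infty$ almost surely, $z(\rho)$ has law $\nu$, and $\F_{t_*}$, $z(\rho)$ and the noise increments after $\rho$ are independent.
\end{lem}
\begin{proof}
The samples satisfy $z_j=\Phi z_{j-1}+\varepsilon_j$, with independent centered Gaussian $\varepsilon_j$ of covariance $\Sigma\succ0$. Writing $C=[C_1\;\;C_2]$, we have
\[
\textstyle\sum_{j=1}^L z_jz_{j-1}^\top=C_1+C_2^\top .
\]
Expand the exponent of the Gaussian density of $(z_1,\ldots,z_L)$ given $z_0$. The cross terms are linear in $C$. The squares of $z_2,\ldots,z_{2r}$ are linear in $M$, and those of the odd samples depend on $H_o$ only. Hence, the density equals
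\begin{equation}
\exp\!\big(-\tfrac12 z_0^\top\Phi^\top\Sigma^{-1}\Phi z_0\big)\;p(H_o,C,M), \label{factor}
\end{equation}
where the positive function $p$ depends on $(\Phi,\Sigma)$ but not on $z_0$.

For almost all values of the odd samples, $\Pi\succ0$. Indeed, $\det\Pi$ is a polynomial, and it is nonzero for a sequence that alternates between zero and the standard basis vectors. Fix such values and $z_0$. We compute the image of Lebesgue measure under $H_e\mapsto(C,M)$.

Take an orthonormal basis of $\R^r$ whose first $2q$ vectors are the rows of $\Pi^{-1/2}H_o$. In this basis, $H_e=[H_1\;\;H_2]$ with $H_1\in\R^{q\times2q}$ and $H_2\in\R^{q\times(q+1)}$, and
\[
C=H_1\Pi^{1/2}+[\,z_1z_0^\top\;\;0\,],\quad M=H_1H_1^\top+H_2H_2^\top .
\]
The image of Lebesgue measure on $\R^{q\times k}$, $k\ge q$, under $H\mapsto HH^\top$ has density proportional to $\det(\cdot)^{(k-q-1)/2}$ on the positive definite cone \cite[Thm.~2.1.14]{Muirhead}. For $k=q+1$ this density is constant, which is the reason for our choice of $r$. Thus, $(C,M)$ has density $c_q\det(\Pi)^{-q/2}$ on the set where $M\succ0$ and
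\begin{equation}
\big\|M^{-1/2}\big(C-[\,z_1z_0^\top\;\;0\,]\big)\Pi^{-1/2}\big\|<1, \label{supp}
\end{equation}
and density zero elsewhere.

By the triangle inequality, (\ref{test}) implies (\ref{supp}) for \emph{every} $|z_0|\le1$. For such $z_0$, the probability in (\ref{split}) is therefore the first factor of (\ref{factor}) times
\[
c_q\int 1_{\mathcal B}(z_L)\,p(H_o,C,M)\det(\Pi)^{-q/2},
\]
where the integral is over the odd samples, $C$ and $M$ that satisfy (\ref{test}). Neither this set nor the integrand depends on $z_0$. The set is open, and it is nonempty since $M$ can be large. Normalizing gives (\ref{split}), with $\varsigma=0$ outside the unit ball.

By (\ref{lil}), a positive fraction of the cells passes, so $\rho<\infty$. Apply the Markov property and (\ref{split}) at the start of the $k$th cell after $t_*$. This gives
\begin{multline*}
\PP(\rho\text{ is in that cell},\ z(\rho)\in\mathcal B\mid\F_{t_*})\\
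=\PP(\rho\text{ is in that cell}\mid\F_{t_*})\,\nu(\mathcal B).
\end{multline*}
Sum over $k$, and use the strong Markov property at $\rho$.
\end{proof}

Each regeneration time $\rho$ is followed by the segment $z(\rho+t)$, $0\le t\le1$, which ends with its cell. Group these segments into consecutive batches of $N=q+2$. On $[k-1,k)$, let the columns of $Z$ be the segments of batch $k$. Let $Y$ be the continuous process that accumulates the increments of their state components. Finally, let $e_k$ be the time at which batch $k$ has been completely recorded, with $e_0=0$.

\begin{lem}
\label{lempe}
Under Assumption~\ref{assum}, the data $(Z,Y)$ is persistently excited. There are constants $a,b>0$ such that, almost surely,
\begin{equation}
\begin{gathered}
Q(t)=tG+O(t^{2/3}),\qquad e_k=ak+O(k^{2/3}),\\
\textstyle\int_0^k\smin(Z)^2dt=bk+O(k^{2/3}).
\end{gathered}\label{rates}
\end{equation}
\end{lem}
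\begin{proof}
By Lemma~\ref{lemreg}, the segments are independent and identically distributed, and each initial value is independent of the noise that follows it. Hence, the concatenated noise $W$ is a Brownian motion in the filtration generated by $(Z,W)$.

By (\ref{split}), $\varsigma(0)\nu$ is bounded by the law of $z_L$ given $z_0=0$. That law is centered Gaussian with a positive definite covariance not exceeding $G$. Thus, the law of a segment is at most a constant times the stationary law, and it suffices to check the rank for stationary columns.

In that case, $G^{-1/2}Z(t)$ is a standard Gaussian $q\times(q+2)$ matrix. The distance from any row to the span of the others is a chi variable with three degrees of freedom. Since $\smin$ is at least $q^{-1/2}$ times the least of these distances, $\PP(\smin(Z(t))\le\delta)\le c\delta^3$. The paths are H\"older continuous with exponent $2/5$. If the rank drops somewhere in $[0,1]$, then for every large $k$ some point $i/k$ has $\smin(Z(i/k))\le k^{-3/8}$. The latter event has probability $O(k^{-1/8})$. Hence, almost surely, the rank never drops.

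The first two estimates in (\ref{rates}) follow from (\ref{lil}), applied to the Gramian of a cell and to the indicator of passing. The third estimate, and the divergence required in Definition~\ref{defpe}, follow because the batches are independent and identically distributed with finite moments.
\end{proof}

\subsection{Willems' lemma for noisy data}

The remaining obstacle is the noise intensity. In continuous time, it can be corrected by a change of clock. For a nonvanishing, locally bounded and progressively measurable $\alpha(t)\in\R^N$, define
\begin{equation}
s(t)=\int_0^t|\alpha|^2dt',\qquad d\bar x(s(t))=dY(t)\,\alpha(t). \label{gen}
\end{equation}

\begin{thm}
\label{thmclock}
Let $(Z,Y)$ be persistently excited, with $N>q$.

(a) If $\bar z(s(t))$ is adapted, (\ref{gen}) holds and
\begin{equation}
Z(t)\alpha(t)=|\alpha(t)|^2\,\bar z(s(t)), \label{ctw}
\end{equation}
then $\bar z$ solves (\ref{sys}) on $[0,s(\infty))$ for some Brownian motion.

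(b) Conversely, consider any controller (\ref{ctrl}), with its seed independent of the data. Let $\kappa(t)$ be a unit vector in $\ker Z(t)$, chosen as a measurable function of $Z(t)$, and set
\begin{equation}
\alpha=\beta/|\beta|^2,\qquad \beta(t)=Z(t)^\dagger\bar z(s(t))+\kappa(t). \label{inv}
\end{equation}
Then, (\ref{ctrl}), (\ref{gen}) and (\ref{inv}) have a unique solution. It satisfies (\ref{ctw}) and $s(\infty)=\infty$, and $\bar z$ has law $\bar\PP_\theta$.
\end{thm}
\begin{proof}
(a) The local martingale $\int dW\alpha$ has bracket $s(t)I$. By L\'evy's characterization, it equals $\bar w(s(t))$ for a Brownian motion $\bar w$, which we continue independently if $s(\infty)<\infty$. This Brownian motion is independent of the initial $\sigma$-field. From (\ref{ctw}),
\[
dY\alpha=\theta Z\alpha\,dt+E\,dW\alpha=\theta\bar z\,ds+E\,d\bar w .
\]

(b) Include the seed in the initial $\sigma$-field. We have $Z\beta=\bar z$ and $|\beta|^2=1+|Z^\dagger\bar z|^2$. This gives (\ref{ctw}) and $0<|\alpha|\le1$. Moreover, $\alpha$ is Lipschitz in $\bar z$ with the locally bounded constant $\|Z^\dagger\|$.

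In the time $t$, the controller reads $d\eta=f|\alpha|^2dt$. The equations for $(\bar x,\eta,s)$ thus have locally Lipschitz coefficients, a drift of linear growth and bounded diffusion. Since $s(t)\le t$, only finitely many resets occur in finite time. Hence, a unique global solution exists.

By (a), $\bar z$ agrees on $[0,s(\infty))$ with the closed-loop solution driven by $\bar w$. If $s(\infty)<\infty$, then $\bar z$ is bounded there. It follows that $|\alpha|^2\ge c\min\{1,\smin(Z)^2\}$ for a random $c>0$, which forces $s(\infty)=\infty$. This contradiction completes the proof.
\end{proof}

\begin{rem}
The vector $\beta$ solves the noise-free equation $Z\beta=\bar z$ of Theorem~\ref{thmlm}, and $\alpha$ is its inversion in the unit sphere. Poor excitation slows down the clock, but it causes no error.
\end{rem}

Combining Lemma~\ref{lempe} and Theorem~\ref{thmclock} gives the following.

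\begin{cor}
Under Assumption~\ref{assum}, the test (\ref{test}) and the equations (\ref{gen}), (\ref{inv}) define an exact simulator from one trajectory, for every controller (\ref{ctrl}).
\end{cor}

\subsection{The shortest record}

The simulator above discards most of the record. We now construct one that uses almost all of it, and needs the regenerated segments only for a small correction. The first step condenses the record into exactly Gaussian summaries.

\begin{lem}
\label{lemsum}
Under Assumption~\ref{assum}, one can compute, at stopping times $t_1<t_2<\cdots$, matrices $\Gamma_j\succeq2I$ and $\Psi_j$ with the following properties.

(i) $\Psi_j=\theta\Gamma_j+EV_j$, where the pairs $(\Gamma_j,V_j)$ are independent and, given $\Gamma_j$, $V_j$ has law $\mathcal N(\Gamma_j)$.

(ii) Almost surely, $t_j/j^7\to1/7$ and $t_j^{-1}\sum_{i\le j}\Gamma_i\to G$.
\end{lem}
\begin{proof}
Let $t_0=0$. Round $j$ starts at $t_{j-1}$ and has three stages.

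\emph{Pilot.} Wait for the next regeneration time $\rho$, and set
\[
t'=\rho+j^5,\qquad \Gamma_j=2I+j\,\big(Q(t')-Q(\rho)\big).
\]
By Lemma~\ref{lemreg}, $\Gamma_j$ is independent of all earlier rounds.

\emph{Bulk.} Continue until the first time $t''$ at which
\[
R=\Gamma_j-\big(Q(t'')-Q(t')\big)\succeq0
\]
is singular.

\emph{Correction.} Let $k$ be the first index with $e_k\ge t''$. On the time axis of $(Z,Y)$, starting at $k$, use the weights
\[
\mathcal A=\chi\,Z^\dagger R,\qquad \chi=\smin(Z)^2/\|R\|,
\]
until $\int\chi\,dt=1$. Let $t_j=e_{k'}$, where $k'$ is the last batch used. If $R=0$, skip this stage and let $t_j=e_k$. We have $Z\mathcal A=\chi R$ and
\[
\mathcal A^\top\mathcal A=\chi^2R(ZZ^\top)^{-1}R\preceq\chi R^2/\|R\|\preceq\chi R .
\]
Thus, $\int Z\mathcal A\,dt=R$ and $R':=\int\mathcal A^\top\mathcal A\,dt\preceq R$. With a private matrix $\Xi$ of law $\mathcal N(I)$, put
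\[
\Psi_j=\int_{t'}^{t''}\!dx\,z^\top+\int dY\mathcal A+E\,\Xi\,(R-R')^{1/2}.
\]
Then, $\Psi_j=\theta\Gamma_j+EV_j$, where
\[
V_j=\int_{t'}^{t''}\!dw\,z^\top+\int dW\mathcal A+\Xi\,(R-R')^{1/2}.
\]

Call these three terms $U_1,U_2,U_3$, and let $D_1=\Gamma_j-R$, $D_2=R'$ and $D_3=R-R'$. For a fixed matrix $\Omega$, consider
\[
\exp\!\big(\mathrm i\operatorname{tr}(\Omega U_l^\top)+\tfrac12\operatorname{tr}(\Omega D_l\Omega^\top)\big),\quad l=1,2,3.
\]
The third variable has mean one given the data. The second has mean one given $\F_{e_k}$. Indeed, the later batches are independent of $\F_{e_k}$ by Lemma~\ref{lemreg}, and the variable is the final value of an exponential martingale bounded in terms of $\Gamma_j$. Likewise, the first has mean one given $\F_{t'}$. Hence, their product has mean one given $\F_{t'}$. Since $D_1+D_2+D_3=\Gamma_j$, the law of $V_j$ given $\F_{t'}$ and the earlier rounds is $\mathcal N(\Gamma_j)$. This proves (i).

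For (ii), let $\delta_j=1+t_j^{2/3}$. The following bounds hold almost surely, with constants independent of $j$, by (\ref{rates}). The wait for $\rho$ is $O(\delta_j)$, and
\[
\Gamma_j=j^6G+O(j\delta_j),\quad R=\big(j^6-(t''-t')\big)G+O(j\delta_j).
\]
As $R$ is positive semidefinite and singular, $t''-t'=j^6+O(j\delta_j)$ and $\|R\|=O(j\delta_j)$. The correction stops when $\int\smin(Z)^2dt=\|R\|$. It therefore takes $O(j\delta_j)$ batches, and $t_j-t''=O(j\delta_j)$. Summing over the rounds,
\[
t_j=j^7/7+O(j^6+j^2\delta_j).
\]
This first gives $t_j=O(j^7)$, and then $j^2\delta_j=O(j^{20/3})$. Both limits follow.
\end{proof}

The second step spends these summaries. Start from $(\Gamma,\Psi)=(\Gamma_1,\Psi_1)$. With a private Brownian motion $w''$, run the controller (\ref{ctrl}) together with
\begin{equation}
\begin{gathered}
d\bar x=\Psi\Gamma^{-1}\bar z\,ds+E\,dw'',\\
d\Psi=-d\bar x\,\bar z^\top,\qquad d\Gamma=-\bar z\bar z^\top ds .
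\end{gathered}\label{down}
\end{equation}
Whenever $\lambda_{\min}(\Gamma)$ falls to $1$, add the next pair $(\Gamma_j,\Psi_j)$ to $(\Gamma,\Psi)$. Thus, the trajectory follows a least-squares model, and each generated increment is \emph{subtracted} from the data. This is a Gaussian form of sampling without replacement.

\begin{lem}
\label{lemdown}
If the summaries have property (i) of Lemma~\ref{lemsum}, then (\ref{down}) has a unique global solution, and $\bar z$ has law $\bar\PP_\theta$.
\end{lem}
\begin{proof}
Fix $S$, and condition on the seed and on all $\Gamma_j$. Between additions and resets, the coefficients are locally Lipschitz, so solutions are pathwise unique. It suffices to construct one weak solution on $[0,S]$ with the claimed law.

Take a Brownian motion $\bar w$ and independent $V_j$ of law $\mathcal N(\Gamma_j)$. Let $\bar z$ be the true closed-loop trajectory driven by $\bar w$. It determines $\Gamma(s)$ and the number $j(s)$ of pairs used up to time $s$. This number is finite because $\bar Q(s)$ is finite. Put
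\[
V(s)=\sum_{i\le j(s)}V_i-\int_0^s d\bar w\,\bar z^\top,\qquad \Psi=\theta\Gamma+EV,
\]
and define $\mathcal L$ by $\mathcal L(0)=1$ and $d\mathcal L=\mathcal L\,(V\Gamma^{-1}\bar z)^\top d\bar w$.

Let $\phi(V,\Gamma)$ be the density of $\mathcal N(\Gamma)$. Between additions, It\^o's formula gives
\[
d\phi(V,\Gamma)=\phi(V,\Gamma)\,(V\Gamma^{-1}\bar z)^\top d\bar w,
\]
since the second-order term cancels against $d\Gamma$ by the heat equation. On each such interval, $\mathcal L$ is therefore multiplied by the ratio of the final and initial values of $\phi(V,\Gamma)$.

Now condition on $\bar w$. Then, the intervals and $\Gamma(\cdot)$ are fixed, and on each interval $V$ is translated by a constant. Suppose that, under the measure weighted by $\mathcal L$, the matrix $V$ has law $\mathcal N(\Gamma)$ at the start of an interval. Multiplying by the above ratio cancels the initial density and replaces it with the final one. Hence, the total mass stays one, and $V$ has law $\mathcal N(\Gamma)$ at the end. Adding an independent $V_j$ preserves this property. By induction, $\mathbb E[\mathcal L(S)\mid\bar w]=1$.

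Consequently, $\mathcal L$ is a martingale in the filtration generated by $\bar w$ and all $V_j$, and $\bar w$ keeps its law under the measure weighted by $\mathcal L(S)$. The $V_j$ keep theirs, as $\mathcal L(0)=1$. By Girsanov's theorem,
\[
w''=\bar w-\int V\Gamma^{-1}\bar z\,ds
\]
is, under this measure, a Brownian motion independent of the $V_j$. Substitution shows that $(\bar x,\Psi,\Gamma)$ solves (\ref{down}) with this $w''$. Since $\bar z$ is the closed-loop solution driven by $\bar w$, it has the claimed law.
\end{proof}

We can now state the main result. Let
\[
\Lambda(S):=\lambda_{\max}\big(G^{-1}\bar Q(S)\big),
\]
which is the least $t$ such that $tG\succeq\bar Q(S)$.

\begin{thm}
\label{thmrate}
Under Assumption~\ref{assum}, the above simulator is exact for every controller (\ref{ctrl}). Almost surely on the event $\{\Lambda(S)\to\infty\}$, it satisfies
\[
\tau(S)/\Lambda(S)\to1\qquad\text{as } S\to\infty .
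\]
\end{thm}
\begin{proof}
Exactness follows from Lemmas~\ref{lemsum} and \ref{lemdown}. If $j$ pairs have been used up to time $S$, then $\tau(S)=t_j$ and $\bar Q(S)\preceq\sum_{i\le j}\Gamma_i$. Hence, $j\to\infty$ and $\Lambda(S)\le(1+o(1))t_j$. When the last pair was added, $\lambda_{\min}(\Gamma)$ was $1$. Thus, some unit vector $v$ satisfies
\[
v^\top\bar Q(S)v\ge v^\top\!\sum_{i<j}\Gamma_i\,v-1=(1+o(1))\,t_{j-1}\,v^\top Gv .
\]
Since $t_{j-1}/t_j\to1$, we get $\Lambda(S)\ge(1+o(1))t_j$.
\end{proof}

Suppose now that, under $\bar\PP_\theta$,
\begin{equation}
\bar Q(S)/S\to\bar G\neq0\quad\text{in probability}, \label{erg}
\end{equation}
with $\bar G$ deterministic. This is the case for stable linear loops with a nonzero stationary second moment, and for independent repetitions of an episode with a finite nonzero mean Gramian. Theorem~\ref{thmrate} then gives $\tau(S)/S\to\lambda:=\lambda_{\max}(G^{-1}\bar G)$ in probability. This rate cannot be improved, even by giving up exactness.

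\begin{thm}
\label{thmconv}
Let Assumption~\ref{assum} and (\ref{erg}) hold, and let $E\ne0$. Consider simulators, possibly depending on $S$, whose total variation error on $[0,S]$ tends to zero uniformly over a neighborhood of $\theta$. Then, for every $c<\lambda$,
\[
\PP_\theta\big(\tau(S)\le cS\big)\to0 .
\]
\end{thm}
\begin{proof}
Assume that this probability is at least $p>0$ along a sequence $S\to\infty$. Choose $v$ with $v^\top\bar Gv=1$ and $v^\top Gv=1/\lambda$, and a unit vector $h$ in the range of $E$. Fix $c/\lambda<\gamma_1<\gamma_2<1$ and $b>0$ with $2b^{-2}<p/2$. For a constant $a>0$, let
\[
\theta'=\theta+aS^{-1/2}Ehv^\top .
\]
Under $\theta$, the process
\[
\ell(t)=S^{-1/2}\int_0^t(v^\top z)\,h^\top E^\dagger(dx-\theta z\,dt')
\]
is a local martingale with bracket $[\ell]=v^\top Qv/S$. Up to any stopping time at which $[\ell]$ is bounded, the likelihood ratio of $\theta'$ to $\theta$ is $\exp(a\ell-a^2[\ell]/2)$. The same holds for the corresponding functional $\bar\ell$ of the closed loop.

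Let $\mathcal D$ be the set of closed-loop paths on which $[\bar\ell]$ reaches $\gamma_2$ before time $S$, with $\bar\ell\le b$ at that instant. By (\ref{erg}), Chebyshev's inequality and the likelihood ratio,
\[
\bar\PP_\theta(\mathcal D)\ge1-b^{-2}-o(1),\qquad \bar\PP_{\theta'}(\mathcal D)\le e^{ab-a^2\gamma_2/2}.
\]
Next, consider the event that $\tau(S)\le cS$, $[\ell](cS)<\gamma_1$, $\ell(cS)\ge-b$, and the output lies in $\mathcal D$. Since $[\ell](cS)\to c/\lambda$, its probability under $\theta$ is at least $p-2b^{-2}-o(1)\ge p/2$. Its probability under $\theta'$ is therefore at least
\[
(p/2)\,e^{-ab-a^2\gamma_1/2}.
\]
For a large fixed $a$, this exceeds $e^{ab-a^2\gamma_2/2}$ by a constant independent of $S$. The error at $\theta'$ thus stays bounded away from zero, although $\theta'\to\theta$. This is a contradiction.
\end{proof}

\section{DISCUSSION}
\label{secdisc}

\subsection{On nonlinear systems}

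Lemma~\ref{lemreg} works because the initial state enters a sufficient statistic only through a term that factors out of the likelihood. This mechanism is not restricted to linear systems. Consider
\begin{equation}
dx=\theta z\,dt+E\,dw,\qquad z=\varphi(x,u)\in\R^q, \label{nl}
\end{equation}
where $\varphi$ is known and $\theta$ is unknown. Gramians and data matrices are now formed from this $z$.

\begin{thm}
\label{thmnl}
Let $\varphi$ be real analytic and globally Lipschitz, with linearly independent components, and let $E$ be invertible. In place of Assumption~\ref{assum}, suppose that one trajectory is recorded from a fixed initial condition under (\ref{input}), with $K$ and the invertible $J$ known. Suppose also that the drift $F$ of $\xi=(x,\mu)$ satisfies $\xi^\top PF(\xi)\le-|\xi|^2$ for some $P\succ0$ and all large $\xi$. Then, the conclusions of Theorems~\ref{thmrate} and \ref{thmconv} hold for (\ref{nl}), with $G$ the stationary mean of $zz^\top$.
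\end{thm}
\begin{proof}
Linearity was used only to obtain (\ref{lil}), $G\succ0$, (\ref{split}) and the rank of $Z$. We provide a replacement for each.

The diffusion $\xi$ is elliptic, and $(\xi^\top P\xi)^2$ satisfies a geometric drift condition. Hence, it is geometrically ergodic with weight $1+|\xi|^4$ \cite[Ch.~16]{MT}, and its stationary density is positive. This gives (\ref{lil}), with $\xi$ in the weight, and $G\succ0$.

For (\ref{split}), take $L=1$. On $[0,1]$, the log-likelihood of $\xi$ relative to the driftless diffusion is a polynomial of degree two in $\theta$. It can thus be written as $\vartheta(\theta)^\top\mathsf T$, where
\[
\mathsf T=\sum_i\int_0^1a_i(\xi)\circ d\xi_i+\int_0^1a_0(\xi)\,dt .
\]
Here, $\circ$ denotes the Stratonovich integral, and $a_0,a_1,\ldots,a_{n+m}$ are known analytic vector-valued functions. Let $\mathcal V$ be the span of all values of
\begin{equation}
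\partial_ia_j-\partial_ja_i\quad\text{and}\quad\partial_ia_0,\qquad i,j\ge1. \label{curv}
\end{equation}
After orthogonal projection onto $\mathcal V^\perp$, the form $\sum_ia_i\,d\xi_i$ is closed, hence exact, and $a_0$ is constant. Therefore,
\[
\mathsf T=\mathsf T'+\psi(\xi(1))-\psi(\xi(0))+c_0,
\]
where $\mathsf T'$ is the projection of $\mathsf T$ onto $\mathcal V$, $\psi$ is a function and $c_0$ is a constant.

Under the driftless law, $\xi$ and the running value of $\mathsf T'$ form a diffusion on $\R^{n+m}\times\mathcal V$. Its noise fields span all directions of $\xi$ modulo $\mathcal V$. Their brackets with each other and with the drift give the vectors (\ref{curv}), and further brackets give all their derivatives. By analyticity, these span $\mathcal V$ at every point. By H\"ormander's theorem \cite{Ichihara}, $(\xi(1),\mathsf T')$ then has a density $p_0(\xi(0);\cdot)$ that is jointly continuous in all arguments. It does not involve $\theta$. Choose nonempty bounded open sets $\mathcal U,\mathcal U'$ and $\epsilon>0$ with $p_0\ge\epsilon$ on $\mathcal U\times\mathcal U'$.

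Using private randomness, let a cell pass with probability $\epsilon/p_0(\xi(0);\xi(1),\mathsf T')$ on $\mathcal U\times\mathcal U'$, and never otherwise. For $\xi(0)\in\mathcal U$, the probability of passing with $\xi(1)\in\mathcal B$ is
\[
\epsilon\,e^{\vartheta^\top(c_0-\psi(\xi(0)))}\int_{\mathcal U'}1_{\mathcal B}(y)\,e^{\vartheta^\top(\psi(y)+y')}\,dy\,dy' .
\]
This has the product form (\ref{split}). The rest of Lemma~\ref{lemreg} follows as before, for $\xi$ in place of $z$.

Finally, the determinant of $q$ columns $\varphi(x^i,u^i)$ is analytic and not identically zero. The columns of $Z(t)$ are evaluated at independent points with densities. Hence, for each $t$, $Z(t)$ has full row rank almost surely, and (\ref{rates}) holds with $b>0$. Lemma~\ref{lemsum} needs no more, because its weights vanish wherever the rank drops.
\end{proof}

\subsection{On identification and certificates}

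Simulating an identified model does not give the same result. Take $dx=\theta\,dt+dw$, observed for a time $\tau$. If the least-squares model is run for a time $S$, its increment has variance $S+S^2/\tau$ instead of $S$. When the simulation is as long as the record, the variance is doubled. The subtraction in (\ref{down}) removes this excess.

Exactness transfers any statistical guarantee for experiments on the plant to the generated trajectories. For example, generate $k$ independent episodes of a given controller, and accept the controller if none of them violates a constraint. If its true violation probability exceeds $\epsilon$, it is accepted with probability at most $(1-\epsilon)^k$. This holds for every system that satisfies our assumptions, with no term for model error.

\subsection{Practical considerations}

The law of the output is exact when averaged over the record and the private randomness. It is not exact conditionally on the record, and reusing a piece of data does not give independent samples.

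The optimality of $\tau(S)$ is asymptotic. Cells may pass rarely when $q$ is large, and we have not optimized the lower-order terms. The test (\ref{test}) is explicit, whereas the test for nonlinear systems requires the density $p_0$. The stochastic integrals assume continuous observation, so a digital implementation adds a discretization error. Finally, the proofs need a Brownian disturbance and an exactly measured state.

\section{CONCLUSIONS}
\label{secconc}

In this paper, we showed that one noisy input-state trajectory, recorded under stabilizing feedback and suitable excitation, can replace a controllable stochastic linear system in closed loop without any error in distribution. The rank condition of \cite{LM} remains the relevant one, once the regular shifts are replaced by regeneration times. For nonzero noise and closed loops with a deterministic average Gramian, the least record length per unit of simulated time is $\lambda_{\max}(G^{-1}\bar G)$, and exactness costs nothing at this order. The same holds for the nonlinear systems of Theorem~\ref{thmnl}.

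It remains open whether exact simulation without prior bounds is possible from one trajectory with noisy output measurements. Useful finite-time bounds on the record length are a second subject for future work.

\begin{thebibliography}{99}
\bibitem{Willems} J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol. 54, pp. 325--329, 2005.
\bibitem{LM} V. G. Lopez and M. A. M\"uller, ``On a continuous-time version of Willems' lemma,'' in \emph{Proc. IEEE CDC}, 2022, pp. 2759--2764.
\bibitem{LMR} V. G. Lopez, M. A. M\"uller, and P. Rapisarda, ``An input-output continuous-time version of Willems' lemma,'' \emph{IEEE Control Syst. Lett.}, vol. 8, pp. 916--921, 2024.
\bibitem{Schmitz} P. Schmitz, T. Faulwasser, P. Rapisarda, and K. Worthmann, ``A continuous-time fundamental lemma and its application in data-driven optimal control,'' \emph{Syst. Control Lett.}, vol. 194, 105950, 2024.
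\bibitem{Rapisarda} P. Rapisarda, M. K. Camlibel, and H. J. van Waarde, ``A `fundamental lemma' for continuous-time systems, with applications to data-driven simulation,'' \emph{Syst. Control Lett.}, vol. 179, 105603, 2023.
\bibitem{Engeln} F. A. Engeln, M. Zag\'orowska, and J.-W. van Wingerden, ``Data-driven representation of continuous-time linear time-invariant behaviors via Hankel integral operators,'' arXiv:2611.09530, 2026.
\bibitem{LopezMontero} D. L\'opez-Montero, ``Data-driven control in infinite-dimensional spaces: Fundamental lemma and applications,'' arXiv:2609.25431, 2026.
\bibitem{Wakaiki} M. Wakaiki, ``Data-driven stabilization of continuous-time systems with noisy input-output data,'' arXiv:2602.02992, 2026.
\bibitem{Yin} M. Yin, A. Iannelli, and R. S. Smith, ``Maximum likelihood estimation in data-driven modeling and control,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
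\bibitem{Kiani} S. Kiani and C. M. Lagoa, ``Willems' fundamental lemma with large noisy fragmented dataset,'' arXiv:2604.00338, 2026.
\bibitem{Pan} G. Pan, R. Ou, and T. Faulwasser, ``On a stochastic fundamental lemma and its use for data-driven optimal control,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{Ou} R. Ou, G. Pan, and T. Faulwasser, ``A stochastic fundamental lemma with reduced disturbance data requirements,'' arXiv:2502.09131, 2025.
\bibitem{Liu} A. Liu and M. Jansson, ``The innovation null space of the Kalman predictor: A stochastic perspective for DeePC,'' arXiv:2512.14520, 2025.
\bibitem{Hansen} O. H. Hansen and E. N. Torgersen, ``Comparison of linear normal experiments,'' \emph{Ann. Statist.}, vol. 2, pp. 367--373, 1974.
\bibitem{Axelrod} B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, ``On the statistical complexity of sample amplification,'' arXiv:2201.04315, 2022.
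\bibitem{Keane} M. S. Keane and G. L. O'Brien, ``A Bernoulli factory,'' \emph{ACM Trans. Model. Comput. Simul.}, vol. 4, pp. 213--219, 1994.
\bibitem{Mandel} T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popovi\'c, ``Offline evaluation of online reinforcement learning algorithms,'' in \emph{Proc. AAAI}, 2016.
\bibitem{Liptser} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes II}, 2nd ed. Springer, 2001.
\bibitem{Deshpande} Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy, ``Accurate inference for adaptive linear models,'' in \emph{Proc. ICML}, 2018.
\bibitem{Smith} A. Smith and A. Thakurta, ``Fully adaptive composition for Gaussian differential privacy,'' arXiv:2210.17520, 2022.
\bibitem{Nummelin} E. Nummelin, ``A splitting technique for Harris recurrent Markov chains,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 43, pp. 309--318, 1978.
\bibitem{Bertail} P. Bertail and S. Cl\'emen\c{c}on, ``Regenerative block bootstrap for Markov chains,'' \emph{Bernoulli}, vol. 12, pp. 689--712, 2006.
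\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{MT} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.
\bibitem{Muirhead} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{Ichihara} K. Ichihara and H. Kunita, ``A classification of the second order degenerate elliptic operators and its probabilistic characterization,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 30, pp. 235--254, 1974.
\end{thebibliography}

\end{document}
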